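# FAN-IN AND FIRST-LAYER WIDTH OF TWO-LAYER SIGMOIDAL NETWORKS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nowak approximated continuous functions on $[0,1]^d$ by networks with two hidden layers in which every second-layer unit reads $d$ first-layer units. We ask how wide the first layer must be if every second-layer unit reads at most $k$ units, $2\le k\le d$, while the weights and the width of the second layer are unrestricted. For Lipschitz functions and $L^1$ error $\varepsilon$, the exact order is $\varepsilon^{-d/k}$ if the sigmoidal function takes finitely many values, and $\varepsilon^{-(d-k)/k}$ if it is strictly increasing on some interval. For $k=d$ we find the exact order for every non-decreasing sigmoidal function. It is $\varepsilon^{-(1-a)+o(1)}$, where $a$ is the Assouad dimension of the set of points of increase. For $k<d$ and a general sigmoidal function we give upper and lower bounds, which need not coincide.

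**Keywords:** neural networks, sigmoidal function, fan-in, lower bounds, ridge functions, Assouad dimension.

**Mathematics Subject Classification:** Primary 41A25, 41A63; Secondary 41A30, 68T07.

## 1. INTRODUCTION

Sigmoidal networks are universal approximators ([2, 5]), and a second hidden layer permits very explicit constructions. In the one due to Nowak [12], the first layer consists of $dn$ units, each comparing one coordinate with a threshold. Each of the $n^d$ second-layer units reads $d$ of them and imitates the indicator of an orthant. Under a condition on the tails of the sigmoidal function, the $L^1$ error is at most $\omega_f(\sqrt d/n)$ plus a small remainder.

This network has both a narrow first layer and a small fan-in. We study how far either can be reduced, and at what cost to the other. Bounding the fan-in is analogous to bounding the order of a perceptron in [11].

Several related results are known. With one hidden layer, $O(n^d)$ threshold units approximate Lipschitz functions in $L^2$ with error $O(1/n)$ (see [13]). For threshold networks of any depth, uniform error $1/n$ requires a first layer of order $n$, and a grid construction attains this (see [6]). The closest work is [4], which extends [9]. It shows that the best order of approximation of $r$-smooth functions by sums of $N$ functions, each depending on $k<d$ linear forms, is $N^{-r/(d-k)}$. Its upper bound uses up to $kN$ linear forms. We show that $O(N^{1/k})$ shared forms suffice, which is optimal.

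When $k$ divides $d$, the exponent $d/k$ can be anticipated by splitting the variables into $k$ groups. For other $k$, grouping gives only $\lceil d/k\rceil$, and we split the digits of a direction instead. To our knowledge, neither the exact orders for $2\le k<d$ nor the role of the Assouad dimension has been established before.

The proofs use four classical tools: subtractive dither [14], covering by random translates [15], the Paley–Wiener perturbation argument (see [17]), and counting of sign patterns (see [1, 10]). One of our three lower bounds is a direct consequence of [4].

## 2. PRELIMINARIES AND A DEFINITION OF NETWORKS WITH BOUNDED FAN-IN

Fix integers $2\le k\le d$ and $r\ge1$, and put $Q=[0,1]^d$. We write $|x|$ for the Euclidean norm and $\omega_f$ for the modulus of continuity. The class $W^r$ consists of the functions on $Q$ whose weak derivatives of orders $0,\dots,r$ are bounded by $1$.

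As in [12], a function $\sigma\colon\mathbb R\to[0,1]$ is *sigmoidal* if it is non-decreasing, with limits $0$ at $-\infty$ and $1$ at $+\infty$. Positive constants $c,C$ may depend on $d,k,r,\sigma$ and may change from line to line. We write $A\asymp B$ if $cB\le A\le CB$.

**Definition 2.1.** *The class $\mathcal N(p,k)$ consists of the functions*

$$\Phi(x)=\sum_{i=1}^q\lambda_i\,\sigma\Big(\beta_i+\sum_{j\in S_i}\beta_{ij}\,y_j(x)\Big),\qquad y_j(x)=\sigma(v_j\cdot x+b_j),\quad j=1,\dots,p,$$

*where each $S_i\subset\{1,\dots,p\}$ has at most $k$ elements. The number $q$ and all weights are arbitrary. We denote by $P(\varepsilon)$ the least $p\ge1$ such that every $f\in W^r$ has some $\Phi\in\mathcal N(p,k)$ with $\|f-\Phi\|_{L^1(Q)}\le\varepsilon$.*

Let $I_\sigma$ be the set of *points of increase* of $\sigma$, that is, points having no neighbourhood on which $\sigma$ is constant. This set is non-empty, $\sigma$ is constant on every interval disjoint from it, and

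$$u<t<u',\quad t\in I_\sigma\quad\Longrightarrow\quad\sigma(u)<\sigma(u').\tag{1}$$

The following function counts the thresholds that one unit can supply at resolution $1/N$.

**Definition 2.2.** *For real $N\ge1$, let $\nu(N)$ be the largest size of a set $A\subset I_\sigma$ for which there is $h>0$ with $h\le|s-t|<Nh$ for all distinct $s,t\in A$. Put $w(N)=N/\nu(N)$.*

Clearly $\nu$ is non-decreasing and $1\le\nu(N)\le\lceil N\rceil$, so $w\ge1/2$. Moreover,

$$\nu(MN)\le\nu(M)\nu(N),\qquad w(M)w(N)\le w(MN)\le Mw(N).\tag{2}$$

To see this, cover a set admissible for $\nu(MN)$ by intervals $[s,s+Nh)$, each starting at its leftmost uncovered point. There are at most $\nu(M)$ intervals, and each contains at most $\nu(N)$ points.

By (2) and Fekete's lemma, the limit

$$a=\lim_{N\to\infty}\frac{\log\nu(N)}{\log N}\in[0,1]$$

exists, and $\nu(N)\ge N^a$. The number $a$ is the Assouad dimension of $I_\sigma$, with both small and large scales admitted (see [3]). If $a=1$, then $w\le1$ and $\nu(N)=N$ for integer $N$. This happens whenever $\sigma$ is strictly increasing on some interval. If $\sigma$ takes finitely many values, then $\nu$ is bounded and $a=0$.

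**Remark 2.3.** A *step function of order $k$* over $y_1,\dots,y_p$ is a linear combination of products of at most $k$ indicators $\mathbf 1[y_j\in J]$, where the sets $J$ are half-lines. Every real function of this kind is an $L^2(Q)$ limit of networks in $\mathcal N(p,k)$ with this first layer. Indeed, by [5, Theorem 1], one-hidden-layer networks with a bounded non-constant activation are dense in $L^2(\mu)$ for every finite measure $\mu$ on $\mathbb R^k$. We apply this to the joint distribution of the units in each product.

## 3. THE MAIN RESULT

**Theorem 3.1.** *Let $2\le k\le d$ and $r\ge1$, and let $\sigma$ be sigmoidal. The following hold for small $\varepsilon>0$.*

(a) *If $\sigma$ takes finitely many values and $r\ne d/k$, then*
$$P(\varepsilon)\asymp\varepsilon^{-\max\{1,\,d/(kr)\}}.$$

(b) *If $a=1$, in particular if $\sigma$ is strictly increasing on some interval, then*
$$P(\varepsilon)\asymp\varepsilon^{-(d-k)/(kr)}.$$

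(c) *If $k=d$, or if $(r-1)(1-a)>d/k-1$, then*
$$P(\varepsilon)\asymp w(1/\varepsilon)=\varepsilon^{-(1-a)+o(1)}.$$

(d) *If $r<d/k$ and $n=\varepsilon^{-1/r}$, then*
$$\frac{c\,n^{d/k}}{\min\{n,\nu(n^{d/k})\}}\le P(\varepsilon)\le\frac{C\,n^{d/k}}{\nu(n)}.$$

By (c), Nowak's first layer has optimal order on the Lipschitz class exactly when $\nu$ is bounded. By (a), for threshold units and Lipschitz functions, every reduction of his fan-in costs a power of $1/\varepsilon$. This cost disappears when $kr>d$.

The upper bound also takes the form used in [12], with no condition on the tails of $\sigma$. Here, unlike in [12], the hidden layers may depend on $f$.

**Theorem 3.2.** *Let $2\le k\le d$, let $\sigma$ be sigmoidal, and let $f$ be continuous on $Q$. For every integer $n\ge1$ there is $\Phi\in\mathcal N(p,k)$ with*

$$\|f-\Phi\|_{L^1}\le C\omega_f(1/n),\qquad p\le Cn^{d/k}/\nu(n).$$

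*The same error bound is also attained by a network with $p\le Cn^{d/k}$ and $q\le Cn^d$.*

## 4. THE PROOF OF THE MAIN RESULT

The first lemma rounds a real number using few units, with an error whose distribution does not depend on the number.

**Lemma 4.1.** *Fix $R\ge1$. For every $M\ge1$ there is a random, non-empty, locally finite, $1$-periodic set $Z\subset\mathbb R$ such that $\hat u=\max\{z\in Z:z\le u\}$ has the following properties.*

(i) *The law of $u-\hat u$ does not depend on $u$, and $\mathbb E|u-\hat u|^2\le CM^{-2}$.*

(ii) *For every outcome there are at most $CRw(M)$ units $\sigma(\lambda u+b)$ such that, on $[-R,R]\setminus Z$, every function of $\hat u$ is a step function of order $1$ over them.*

*Proof.* Let $A$ and $h$ attain $\nu(M)$. Put $t_0=\min A$, $\lambda=Mh$ and $B=(A-t_0)/\lambda$. Then $B\subset[0,1)$ consists of $\nu(M)$ points at mutual distances at least $1/M$. For $t\ge1$, a half-open interval of length $t/M$ contains at most $\nu(t)$ of them. Define

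$$Z=\bigcup_{i=1}^m(B+s_i+\mathbb Z),$$

where the $s_i$ are independent and uniform on $[0,1)$, and $m\le Cw(M)$ is chosen below. The law of $Z$ is translation invariant, which gives the first part of (i).

Let $l\in\mathbb Z$ and $z\in B+s_i+l$. By (1), for $u\ne z$ we have $u>z$ exactly when $\sigma(t_0+\lambda(u-s_i-l))$ lies in a certain half-line. Only $|l|\le R+2$ matters on $[-R,R]$. This proves (ii).

It remains to bound the second moment. If $a=1$, we may assume that $M$ is an integer, and we take $m=1$. Then $B$ has $M$ points, one in each interval $[(i-1)/M,i/M)$. Hence $u-\hat u\le2/M$.

If $a<1$, take $m=\lceil2w(M)\rceil$. For $1\le t\le M$, the arcs $[z,z+t/M)$, $z\in B$, cover each point of $\mathbb R/\mathbb Z$ at most $2\nu(t)$ times. Their union therefore has measure at least

$$\frac{\nu(M)\,t}{2M\nu(t)}=\frac{w(t)}{2w(M)}.$$

By independence, $\mathbb P(u-\hat u\ge t/M)\le e^{-w(t)}$. For $t>M$ this probability is zero. Since $w(t)\ge ct^{(1-a)/2}$, we obtain

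$$M^2\,\mathbb E|u-\hat u|^2\le1+\int_1^\infty2te^{-w(t)}\,dt\le C.\qquad\square$$

Next we construct a small set of vectors whose $k$-element subsets nearly span every direction.

**Lemma 4.2.** *Let $k<d$ and $N\ge1$. There is a set $\Theta(N)\subset\mathbb R^d\setminus\{0\}$ of at most $CN^{d/k-1}$ vectors, each of length at most $C$, with the following property. For every $\xi\in\mathbb R^d$ there are $\theta_1,\dots,\theta_k\in\Theta(N)$ and real numbers $|t_l|\le|\xi|$ such that*

$$\Big|\xi-\sum_{l=1}^kt_l\theta_l\Big|\le\frac{\sqrt d\,|\xi|}{N}.$$

*Proof.* Put $\kappa=2\sqrt d$. The unit vectors whose first $k$ coordinates exceed $1/\kappa$ form a non-empty open subset of the sphere, and finitely many rotations of it cover the sphere. It therefore suffices to treat a unit vector $\xi=(t,\eta_0)\in\mathbb R^k\times\mathbb R^{d-k}$ with all $t_l>1/\kappa$.

Let $b=\lceil N^{1/k}\rceil$, and let $e_1,\dots,e_k$ be the standard basis of $\mathbb R^k$. Take the vectors

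$$(e_l,\,b^{-l}z),\qquad1\le l\le k,\quad z\in\mathbb Z^{d-k},\quad\|z\|_\infty\le\kappa b.$$

They have bounded length, and there are at most $Cb^{d-k}\le CN^{d/k-1}$ of them.

Suppose that $\|\eta_{l-1}\|_\infty\le b^{-(l-1)}$, as is true for $l=1$. Obtain $z_l$ by rounding the coordinates of $b^l\eta_{l-1}/t_l$ towards zero. Then $\|z_l\|_\infty\le\kappa b$, and $\eta_l=\eta_{l-1}-t_lb^{-l}z_l$ satisfies $\|\eta_l\|_\infty\le b^{-l}$. With $\theta_l=(e_l,b^{-l}z_l)$ we get $\xi-\sum_l t_l\theta_l=(0,\eta_k)$, and $\|\eta_k\|_\infty\le1/N$. $\square$

The following form of the Paley–Wiener argument lets us move Fourier frequencies into these spans.

**Lemma 4.3.** *There is $\delta\in(0,1)$, depending only on $d$ and $r$, with the following property. Suppose that $\xi'\in\mathbb R^d$ and $|\xi'-\xi|\le\delta$ for every $\xi\in\mathbb Z^d$. Then, for all square-summable coefficients,*

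$$\Big\|\sum_\xi c_\xi e^{i\xi'\cdot x}\Big\|_{L^2(Q)}^2\le C\sum_\xi|c_\xi|^2.\tag{3}$$

*Moreover, every $f\in W^r$ has an expansion in $L^2(Q)$ of the form*

$$f=\sum_\xi c_\xi e^{i\xi'\cdot x},\qquad\sum_\xi|\xi|^{2r}|c_\xi|^2\le C.\tag{4}$$

*Proof.* Let $H^0$ and $H^r$ be the $L^2$ Sobolev spaces of $2\pi$-periodic functions. Choose smooth periodic functions $\varphi_l$ with $\varphi_l(x)=x_l$ on $Q$. Let $K$ bound the norms of multiplication by each $\varphi_l$ on both spaces. For a multi-index $\gamma$, let $D_\gamma$ be the Fourier multiplier with symbol $(\xi'-\xi)^\gamma$, and put

$$T=\sum_\gamma\frac{(i\varphi)^\gamma}{\gamma!}D_\gamma.$$

On both spaces $\|T-\mathrm{Id}\|\le e^{dK\delta}-1$, which is at most $1/2$ for small $\delta$. On $Q$ we have $Te^{i\xi\cdot x}=e^{i\xi'\cdot x}$, so boundedness on $H^0$ gives (3).

The extension theorem [16, Chapter VI] and a cutoff extend $f$ to $\tilde f\in H^r$ with norm at most $C$. The Fourier coefficients of $T^{-1}\tilde f$ satisfy (4). $\square$

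For an integer $n\ge1$, put $M_j=2^j(n/2^j)^r$ and

$$U(n)=\sum_{0\le j\le\log_2n}2^{j(d/k-1)}w(M_j)\quad\text{if }k<d,\qquad U(n)=w(n^r)\quad\text{if }k=d.$$

**Lemma 4.4.** *For every $f\in W^r$ there are a first layer of at most $CU(n)$ units and a real step function $g$ of order $k$ over it such that $\|f-g\|_{L^2}\le Cn^{-r}$.*

*Proof.* If $k=d$, extend $f$ to a Lipschitz function on $\mathbb R^d$ and apply Lemma 4.1, with $M=n^r$, to each coordinate. The function $f(\hat x_1,\dots,\hat x_d)$ is almost everywhere a step function of order $d$. Its expected squared $L^2$ error is at most $Cn^{-2r}$, so some outcome is suitable.

Let $k<d$. For $j\ge0$ put

$$\Lambda_j=\{\xi\in\mathbb Z^d:2^j\le|\xi|<2^{j+1}\},\qquad\Theta_j=\Theta(2^{j+1}\sqrt d/\delta).$$

For $\xi\in\Lambda_j$, Lemma 4.2 gives a vector $\xi'=\sum_{l=1}^kt_{\xi,l}\theta_{\xi,l}$ within $\delta$ of $\xi$, where $\theta_{\xi,l}\in\Theta_j$. Put $0'=0$ and expand $f$ as in (4). From now on $j$ ranges over $0\le j\le\log_2n$. Let $F$ be the part of the expansion with $\xi=0$ or $\xi\in\bigcup_j\Lambda_j$. By (3) and (4), $\|f-F\|_{L^2}\le Cn^{-r}$.

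For each pair $(j,\theta)$ with $\theta\in\Theta_j$, round $\theta\cdot x$ by Lemma 4.1 with $M=M_j$, using independent random sets for different pairs. Denote the rounding error by $\Delta_{j,\theta}(x)$. This takes at most $CU(n)$ units. Define

$$G(x)=c_0+\sum_j\sum_{\xi\in\Lambda_j}c_\xi\prod_{l=1}^k\exp\Big(it_{\xi,l}\big(\theta_{\xi,l}\cdot x-\Delta_{j,\theta_{\xi,l}}(x)\big)\Big).$$

Each factor is a function of one rounded value. Hence $G$ is almost everywhere a step function of order $k$. Furthermore,

$$F(x)-G(x)=\sum_j\sum_{\xi\in\Lambda_j}c_\xi\rho_\xi(x)e^{i\xi'\cdot x},\qquad\rho_\xi(x)=1-\exp\Big(-i\sum_{l=1}^kt_{\xi,l}\Delta_{j,\theta_{\xi,l}}(x)\Big).$$

By independence and Lemma 4.1(i), the joint law of the whole family $(\rho_\xi(x))_\xi$ does not depend on $x$. We may therefore replace $\rho_\xi(x)$ by $\rho_\xi(0)$ in $\mathbb E|F(x)-G(x)|^2$. Fubini's theorem and (3) then give

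$$\mathbb E\|F-G\|_{L^2}^2\le C\sum_j\sum_{\xi\in\Lambda_j}|c_\xi|^2\,\mathbb E|\rho_\xi(0)|^2\le C\sum_j\sum_{\xi\in\Lambda_j}|c_\xi|^2\frac{|\xi|^2}{M_j^2}\le Cn^{-2r}.$$

The last step uses (4) and the inequality $|\xi|/M_j\le2|\xi|^rn^{-r}$ on $\Lambda_j$. Take $g=\operatorname{Re}G$ for a suitable outcome. $\square$

We turn to the lower bounds. The next lemma shows that, outside thin slabs, one unit can be replaced by $C\nu(N)$ thresholds.

**Lemma 4.5.** *Let $y_1,\dots,y_p$ be any first layer and let $N\ge1$. There are $m\le Cp\nu(N)$ open half-spaces $H_1,\dots,H_m$ with the following property. Let $S$ be the set of points at distance less than $1/N$ from one of their boundaries. Then on $Q\setminus S$ every function of a single $y_j$ is a linear combination of $1,\mathbf 1_{H_1},\dots,\mathbf 1_{H_m}$.*

*Proof.* Constant units can be ignored. Consider $y=\sigma(\lambda\,\theta\cdot x+b)$ with $|\theta|=1$ and $\lambda>0$. Let $T$ be the set of $t\in\theta\cdot Q$ with $\lambda t+b\in I_\sigma$. Choose a maximal subset $T'\subset T$ with mutual distances at least $1/N$. The interval $\theta\cdot Q$ has length at most $\sqrt d$, so $T'$ has at most $(\sqrt d+1)\nu(N)$ points. Take the half-spaces $\{\theta\cdot x>t\}$, $t\in T'$.

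Suppose that $x,x'\in Q\setminus S$ belong to the same half-spaces from this list. Every point of $T$ is at distance less than $1/N$ from $T'$. Hence the closed interval between $\theta\cdot x$ and $\theta\cdot x'$ misses $T$, and $y(x)=y(x')$. The half-spaces are nested, so every function of $y$ has the required form. Repeat this for each unit. $\square$

**Lemma 4.6.** *For all large integers $n$,*

$$P(cn^{-r})\ge c\max\{w(n^r),\ w(n^{d/k}),\ n^{d/k-1}\}.$$

*Proof.* We treat the three terms in turn.

*First term.* Apply Lemma 4.5 with $N=n^r$, and divide $Q$ into cubes of side $1/N$. The cubes meeting $S$ have total volume at most $Cm/N\le Cp/w(N)$. If $p\le cw(N)$ with $c$ small, this is at most $1/2$. The network is constant on each remaining cube. Its $L^1$ distance from the function $x_1\in W^r$ is then at least $1/(8N)$.

*Second term.* Put $M=n^d$ and $N=n^{d/k}$. Fix a smooth function $\psi$ supported in $(0,1)^d$ and equal to $1$ on $Q'=[1/4,3/4]^d$. For a suitable constant $c_*>0$, all $2^M$ functions

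$$f_s(x)=c_*n^{-r}\sum_{\alpha\in\{0,\dots,n-1\}^d}s_\alpha\psi(nx-\alpha),\qquad s_\alpha=\pm1,$$

belong to $W^r$. Suppose that each has an approximant $\Phi_s\in\mathcal N(p,k)$ with error at most $\eta c_*n^{-r}$, where $p\le\eta w(N)$. We show that this is impossible for a small constant $\eta$ and large $n$.

By Lemma 4.5, outside a set $S_s$ of volume at most $C\eta$ in $Q$, the network $\Phi_s$ equals a polynomial of degree at most $k$ in the indicators of $m=\lfloor C\eta N\rfloor$ half-spaces. For $z\in Q'$, call the point $x=(\alpha+z)/n$ *bad for $s$* if $x\in S_s$ or $s_\alpha\Phi_s(x)\le0$. By Markov's inequality, the bad points have volume at most $C\eta$.

Let $X_z$ be the set of the $M$ points $(\alpha+z)/n$. Averaged over $z\in Q'$ and over $s$, the proportion of bad points in $X_z$ is at most $2^dC\eta$. Choose $\eta$ so that this is at most $1/200$. Then there is one $z$ such that, for at least $2^{M-1}$ vectors $s$, the set $X_z$ has at most $M/100$ bad points.

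We count these vectors using Sauer's lemma (see [1]). Half-spaces have VC dimension $d+1$, so a list of $m$ half-spaces has at most $(M+1)^{(d+1)m}$ possible traces on $X_z$. For each trace, the polynomials of degree at most $k$ in the indicators form a linear space of dimension at most $(m+1)^k$. For small $\eta$ and large $n$, we have $m\le N$ and $(m+1)^k\le M/100$.

The positivity sets of a linear space have VC dimension at most its dimension. Each of our spaces therefore has at most

$$\sum_{i\le M/100}\binom Mi\le2^{M/10}$$

positivity sets on $X_z$. Changing at most $M/100$ signs contributes another factor of at most $2^{M/10}$. Thus

$$2^{M-1}\le(M+1)^{(d+1)N}\,2^{M/5}.$$

Since $k\ge2$, we have $N\le\sqrt M$, and this inequality fails for large $n$.

*Third term.* There is nothing to prove if $k=d$. For $k<d$ we use [4, Theorem 1.1]. It states that for every integer $N\ge1$, some function in the unit ball of $W^{r,\infty}$ on the Euclidean unit ball has $L^1$ distance at least $cN^{-r/(d-k)}$ from every sum of $N$ integrable functions $g_i(A_ix)$, where $A_i\in\mathbb R^{k\times d}$. Rescaling to a ball inside $Q$ and extending [16] gives the same statement for $W^r$, with another constant.

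Grouping the second-layer units by their sets $S_i$ writes any $\Phi\in\mathcal N(p,k)$ as such a sum with $N=(p+1)^k$. Error $cn^{-r}$ therefore requires $p\ge cn^{d/k-1}$. $\square$

*Proof of Theorem 3.1.* By (2), multiplying $n$ by a constant changes each of the asserted bounds by at most a constant factor. All the lower bounds thus follow from Lemma 4.6. Lemma 4.4 and Remark 2.3 give $P(Cn^{-r})\le CU(n)$, so it remains to estimate $U(n)$. For $k=d$ we have $U(n)=w(n^r)$, which suffices. Let $k<d$.

If $a=1$, then $w\le1$ and $U(n)\le Cn^{d/k-1}$. This proves (b).

Since $n^r=M_j2^{j(r-1)}$, inequality (2) gives, for every $\eta>0$,

$$w(M_j)\le\frac{w(n^r)}{w(2^{j(r-1)})}\le C_\eta\,w(n^r)\,2^{-j(r-1)(1-a-\eta)}.$$

If $(r-1)(1-a)>d/k-1$, a small $\eta$ yields $U(n)\le Cw(n^r)$. This proves (c).

Since $M_j\ge n$, for $r<d/k$ we have

$$U(n)\le\frac{n^r}{\nu(n)}\sum_{0\le j\le\log_2n}2^{j(d/k-r)}\le\frac{Cn^{d/k}}{\nu(n)}.$$

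This proves (d). Finally, in (a) the function $\nu$ is bounded and $a=0$. The claim follows from (d) if $r<d/k$, and from (c) if $r>d/k$. $\square$

*Proof of Theorem 3.2.* A constant is represented by one unit with $S_i=\emptyset$, so assume that $\omega=\omega_f(1/n)>0$. Put

$$f_n(x)=\min_{y\in Q}\big(f(y)+n\omega|x-y|\big).$$

This function has Lipschitz constant at most $n\omega$. Since $|f(x)-f(y)|\le(1+n|x-y|)\omega$, we have $f-\omega\le f_n\le f$. Apply Lemma 4.4 with $r=1$ to $(f_n-f_n(0))/(\sqrt d\,n\omega)$. Here $U(n)\le Cn^{d/k}/\nu(n)$, and Remark 2.3 gives the first assertion.

For the second, apply Lemma 4.4 with the Heaviside function in place of $\sigma$. The resulting approximant is almost everywhere a polynomial of degree at most $k$ in $p\le Cn^{d/k}$ indicators $\mathbf 1[\ell_j>0]$, where the $\ell_j$ are non-constant affine functions. It has at most $(p+1)^k\le Cn^d$ monomials. Each monomial is an almost everywhere limit of units of Nowak's form:

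$$\prod_{j\in S}\mathbf 1[\ell_j>0]=\lim_{\lambda\to\infty}\sigma\Big(\lambda\Big(\frac12-\#S+\sum_{j\in S}\sigma(\lambda\ell_j)\Big)\Big).$$

Dominated convergence completes the proof. $\square$

## 5. EXAMPLES AND REMARKS

For Lipschitz functions ($r=1$), Theorem 3.1 gives the following exact orders.

| Sigmoidal function | Order of $\nu(N)$ | Fan-in | Order of $P(\varepsilon)$ |
|---|---|---|---|
| Heaviside | $1$ | $2\le k\le d$ | $\varepsilon^{-d/k}$ |
| $\sum_{j\ge1}2^{-j}\mathbf 1[t\ge2^j]$ | $\log N$ | $2\le k\le d$ | $\varepsilon^{-d/k}/\log(1/\varepsilon)$ |
| Cantor function | $N^{\log_32}$ | $k=d$ | $\varepsilon^{-(1-\log_32)}$ |
| Logistic | $N$ | $2\le k\le d$ | $\varepsilon^{-(d-k)/k}$ |

The last row has a counterpart in the uniform norm, which also covers the ReLU.

**Proposition 5.1.** *Let $2\le k<d$. Let $\sigma$ be continuous, not a polynomial, and strictly monotone on some interval; it need not be sigmoidal. Then $P(\varepsilon)\asymp\varepsilon^{-(d-k)/(kr)}$ both in $L^1$ and in the uniform norm, and the first layer can be chosen independently of $f$.*

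*Proof.* The argument for the third term in Lemma 4.6 applies unchanged and gives the lower bound. For the upper bound we use the usual duality for ridge polynomials (see [8]).

Let $b=\lceil(n+1)^{1/k}\rceil$. Take the $kb^{d-k}$ vectors $\theta=(e_l,z)$ with $1\le l\le k$ and $z\in\{1,\dots,b\}^{d-k}$. Let $\Xi$ be the set of all combinations $\sum_{l=1}^kt_l(e_l,z_l)$ of them. If $t_1,\dots,t_k$ are rationally independent, the points $\sum_lt_lz_l$ form a Cartesian product of $d-k$ sets of size $b^k>n$. Such $t$ are dense in $\mathbb R^k$, so no non-zero polynomial of degree at most $n$ vanishes on $\Xi$.

It follows that the powers $(\xi\cdot x)^s$ with $\xi\in\Xi$ and $s\le n$ span all polynomials of degree at most $n$. Indeed, if a linear functional $\mathcal L$ annihilates them, then each polynomial $\xi\mapsto\mathcal L((\xi\cdot x)^s)$ vanishes identically, so $\mathcal L$ annihilates every monomial of degree at most $n$.

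For each $\theta$, take a unit $\sigma(t_0+\eta\,\theta\cdot x)$, $\eta>0$, whose argument stays in an interval of strict monotonicity. Each of the above powers is a continuous function of $k$ such units. A second layer approximates it uniformly, because one-hidden-layer networks with a continuous non-polynomial activation are dense on compact sets [7]. Jackson's theorem now gives error $Cn^{-r}$ with $p\le Cn^{d/k-1}$. $\square$

**Remark 5.2.** Consider networks with $L\ge2$ hidden layers and a linear output, in which each hidden unit after the first layer reads at most $k$ units of the preceding layer. Theorem 3.1 holds for them with $k$ replaced by $\min\{d,k^{L-1}\}$.

For the lower bounds, the output is a sum of bounded Borel functions of at most $k^{L-1}$ first-layer units each. This is all that Lemma 4.6 uses, and its first term needs no restriction on fan-in.

For the upper bounds, fix the first layer, and let $V_L$ be the closed span in $L^2(Q)$ of all possible units of layer $L$. As in Remark 2.3, $V_{L+1}$ contains every product of at most $k$ such units. Approximating one factor at a time shows that it contains every product of at most $k$ bounded elements of $V_L$. By induction, $V_L$ contains all real step functions of order $k^{L-1}$, and Lemma 4.4 applies.

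For example, with threshold units of fan-in two, the Lipschitz class needs a first layer of exact order $\varepsilon^{-\max\{1,\,d/2^{L-1}\}}$.

**Remark 5.3.** Theorem 3.1 does not give the exact order in all cases with $k<d$. For finitely valued $\sigma$ and $r=d/k$, Lemmas 4.4 and 4.6 place $P(\varepsilon)$ between $c\varepsilon^{-1}$ and $C\varepsilon^{-1}\log(1/\varepsilon)$. For $0<a<1$, the two bounds in (d) have different exponents. We do not know the exact order in either case.
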